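# THE COST OF BIAS REDUCTION FOR MONOTONE RESPONSE SURFACE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Isotonic regression makes a simulated response surface monotone, but its bias can be of the same order as its standard error. This paper asks how far that bias can be reduced by any procedure that returns a monotone surface, including sequential and randomized ones. For $m$ points on a line and independent normal outputs with known variance $\sigma^2$, we answer the question up to universal constants. To guarantee root mean square error at most $\varepsilon\le\sigma$ and bias at most $b\le\varepsilon$, at every point of every monotone surface, an expected number of outputs of order $(m\sigma/\varepsilon)^2\log(1+\varepsilon/(mb))$ is necessary and sufficient. On cubic grids of any fixed dimension with side length at least $\varepsilon/b$, the order is $m\sigma^2/(\varepsilon b)$, and finite variance is enough to attain it.

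## 1 INTRODUCTION

A simulator who knows that a performance measure $\alpha(\theta)$ increases with $\theta$ will usually want the computed surface to increase as well. Lim and Glynn (2006) propose isotonic regression for this purpose and identify settings in which it lowers mean square error. In their Section 4 they also point out a drawback. When two function values coincide, the bias at computer budget $c$ can be of order $c^{-1/2}$, whereas one is accustomed to order $c^{-1}$.

Simulation offers powerful remedies for bias. Effort can be allocated adaptively, and randomized run lengths often remove bias altogether; see McLeish (2011) and Rhee and Glynn (2015). In this paper, we determine what such devices can achieve when the output must remain monotone. In the normal model, the answer depends sharply on the number of points. With few points, dividing the worst-case bias by a large factor costs only the logarithm of that factor. With many points, it costs the factor itself.

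Several related questions have been studied. Dai et al. (2020) find the order of the bias of isotonic regression under smoothness conditions, up to logarithms; their lower bounds concern that one estimator. Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023) bound the variance needed for small bias in a fixed experiment. In our problem, an unbiased estimator is readily available and the only obstacle is the monotonicity requirement.

Closer in this respect is the work on non-negative unbiased estimators. Jacob and Thiery (2015) prove that no algorithm turns arbitrary real-valued unbiased estimators of a positive quantity into a non-negative one. Bernoulli factories can do the analogous job for coins, given a known distance from the boundary; see Keane and O'Brien (1994), Nacu and Peres (2005), and Huber (2016). These results address a single constraint. We know of no earlier result that gives the joint dependence of the optimal cost on bias, mean square error, and the number of ordered points.

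Section 2 formulates the problem and states the main theorem. Section 3 proves the lower bound, allowing correlation across the points. Section 4 develops an estimator for two points, and Section 5 a different one for large numbers of points. Section 6 combines them to attain the lower bound for any number of points on a line.

## 2 PROBLEM FORMULATION AND MAIN RESULT

Let $\Theta=\{1,\dots,k\}^d$, where $k\ge2$, with the coordinatewise order $\preccurlyeq$. Put $m=k^d$. The surface $\alpha:\Theta\to\mathbb R$ is non-decreasing and otherwise unrestricted.

A *procedure* requests simulation outputs one at a time. It may use earlier outputs and auxiliary random numbers to choose the next point and to decide when to stop. It must stop almost surely, and it then returns an estimate $\hat\alpha$. Its *cost* is the number of outputs requested; other computation is not charged. The procedure is *monotone* if $\hat\alpha$ is almost surely non-decreasing.

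We consider three models for the outputs. In each, $\sigma$ is known.

**A1.** The outputs are independent. Those at $\theta$ are identically distributed, with mean $\alpha(\theta)$ and variance at most $\sigma^2$.

**A2.** The outputs are independent, and those at $\theta$ are $N(\alpha(\theta),\sigma^2)$.

**A3.** There are independent $N(\alpha,\Gamma)$ vectors $X_1,X_2,\dots$, and each request reveals one chosen entry $X_r(\theta)$. The matrix $\Gamma$ is positive definite and does not depend on $\alpha$, and $\sigma^2=\min_\theta 1/\Gamma^{-1}(\theta,\theta)$.

Model A3 describes common random numbers. Model A2 is a special case of both A1 and A3.

Call a procedure *$(\varepsilon,b)$-accurate* if

$$E(\hat\alpha(\theta)-\alpha(\theta))^2\le\varepsilon^2,\qquad |E\hat\alpha(\theta)-\alpha(\theta)|\le b$$

for every $\theta$ and every non-decreasing $\alpha$. Let $c^*(\varepsilon,b)$ be the infimum, over monotone $(\varepsilon,b)$-accurate procedures, of the worst-case expected cost.

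We use the following result of Lee (1981). If $Y_i$ are independent $N(x_i,v)$ random variables (rv's) with $x_1\le\dots\le x_M$, then their equally weighted isotonic regression $\hat x$ satisfies

$$E(\hat x_i-x_i)^2\le v,\qquad 1\le i\le M. \tag{1}$$

Thus, under A2 with $d=1$ and $n$ outputs per point, the isotonic estimator has bias at most $\sigma/\sqrt n$. With this sampling plan no monotone estimator does much better, however large its variance.

**Proposition 1** *Assume A2 and $d=1$. If a monotone procedure takes exactly $n$ outputs at each point and its absolute bias is always at most $b$, then $b>\sigma/(16\sqrt n)$.*

**Proof** Let $p_x$ be the density of the data when $\alpha=(0,\dots,0,x)$. Let $u(x)$ be the corresponding mean of the non-negative rv $\hat\alpha(m)-\hat\alpha(m-1)$, so that $|u(x)-x|\le2b$ for $x\ge0$. For $g=\sigma/\sqrt n$ we have $p_g=(e\,p_0p_{2g})^{1/2}$. The Cauchy–Schwarz inequality gives $u(g)^2\le e\,u(0)u(2g)$. If $b\le g/16$, this implies $49/64\le17e/64$, which is false. □

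Further progress therefore requires a different sampling plan. Our main result covers all of them.

**Theorem 1** *Assume A2 and $d=1$. There is a universal constant $C$ such that, for all $m\ge2$ and $0<b\le\varepsilon\le\sigma$,*

$$\frac1C\,\frac{m^2\sigma^2}{\varepsilon^2}\log\Big(1+\frac{\varepsilon}{mb}\Big)\le c^*(\varepsilon,b)\le C\,\frac{m^2\sigma^2}{\varepsilon^2}\log\Big(1+\frac{\varepsilon}{mb}\Big).$$

The conventional estimator, which averages the outputs at each point, needs a budget of about $m\sigma^2/\varepsilon^2$. Monotonicity and bias at most $b$ together multiply this budget by a factor of order

$$\frac{\varepsilon}{b}\quad\text{if } \frac\varepsilon b\le 2m,\qquad\qquad m\log\frac{\varepsilon}{mb}\quad\text{if } \frac\varepsilon b\ge 2m .$$

The theorem also settles whether the bias noticed by Lim and Glynn can be avoided. Fix $m$ and let the expected budget $c$ grow. Every monotone procedure with worst-case mean square error $O(c^{-1})$ has worst-case bias of order at least $c^{-1/2}$. A bias of $\sigma/c$ is attainable, but the best mean square error is then of order $m^2\sigma^2(\log c)/c$.

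In what follows, $C$ denotes a universal constant that may change from line to line, and $C_d$ a constant depending only on $d$. We write $I(\cdot)$ for an indicator and $Z$ for a standard normal rv.

## 3 A LOWER BOUND FOR INDEPENDENT OR CORRELATED SIMULATIONS

A monotone estimator with small error must climb a linear surface largely by steps of moderate size. If its bias is small, it can rarely take such a step between two points whose true values are equal. Each step must therefore be supported by enough data to rule out a tie. We make this precise with the change-of-measure argument customary in sequential analysis; see, for example, Kaufmann et al. (2016).

**Theorem 2** *Assume A3. For all $d\ge1$, $k\ge2$, and $0<b\le\varepsilon$,*

$$c^*(\varepsilon,b)\ge\frac1C\,\frac{mk\sigma^2}{\varepsilon^2}\log\Big(1+\frac{\varepsilon}{kb}\Big).$$

**Proof** Fix a monotone $(\varepsilon,b)$-accurate procedure, and set

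$$g=\max\{\varepsilon/(k-1),\,32b\},\qquad r=\lceil\varepsilon/g\rceil,\qquad y=rg .$$

Then $1\le r\le k-1$ and $\varepsilon\le y\le33\varepsilon$. Let $E$ denote expectation under the linear surface $\alpha(\theta)=g(\theta_1+\dots+\theta_d)$. Let $E^\theta$ denote expectation when the single value $\alpha(\theta)$ is raised by $g$. The modified surface is still non-decreasing.

We first count the steps. Each of the $m/k$ lines parallel to the first axis contains at least $k/(4r)$ disjoint blocks of $r$ consecutive edges. Label the edge from $\theta$ to $\theta+e_1$ by $\theta$, and put

$$D_\theta=\hat\alpha(\theta+e_1)-\hat\alpha(\theta)\ge0,\qquad V_\theta=\min\{D_\theta/(9y),\,1\}.$$

Let $B$ be the sum of the $D_\theta$ over one block. The sum telescopes, so $EB\ge y-2b\ge3y/4$ and $EB^2\le(y+2\varepsilon)^2\le9y^2$. Moreover,

$$\sum_{\rm block}\min(D_\theta,9y)\ge\min(B,9y)\ge B-\frac{B^2}{36y}.$$

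Under $E^\theta$, the two ends of edge $\theta$ are tied, so $E^\theta D_\theta\le2b$. Consequently,

$$\sum_{\rm block}EV_\theta\ge\frac1{18},\qquad \sum_{\rm block}E^\theta V_\theta\le\frac1{18}\cdot\frac{4b}{g}. \tag{2}$$

Next, let $N_\theta$ be the number of outputs requested at $\theta$. Let $\mathcal K_\theta$ be the Kullback–Leibler divergence of the law of the whole run under $E$ with respect to its law under $E^\theta$. We claim that

$$\mathcal K_\theta\le\frac{g^2}{2\sigma^2}EN_\theta . \tag{3}$$

For the entries of one replication in a set $S\subseteq\Theta$, the divergence is $\iota(S)=g^2(\Gamma_S)^{-1}(\theta,\theta)/2$ if $\theta\in S$, and $\iota(S)=0$ otherwise. Here $\Gamma_S$ is the principal submatrix on $S$. The number $1/(\Gamma_S)^{-1}(\theta,\theta)$ is the variance of entry $\theta$ given the other entries in $S$. It is at least the variance given all other entries, and hence at least $\sigma^2$.

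When a further entry $z$ is revealed, its two conditional laws are normal, with equal variances and with means that differ by a constant. The conditional divergence therefore equals $\iota(S\cup\{z\})-\iota(S)$, whatever values have been seen. By the chain rule, the divergence after $n$ requests is the expected sum of $\iota$ over the revealed sets of all the replications. Letting $n\to\infty$ proves (3).

The variational inequality for divergence, together with $0\le V_\theta\le1$, gives

$$\mathcal K_\theta\ge\lambda EV_\theta-\log E^\theta e^{\lambda V_\theta}\ge\lambda EV_\theta-e^\lambda E^\theta V_\theta$$

for $\lambda>0$. Take $\lambda=\log(g/(4b))\ge\log8>2$. By (2), the $\mathcal K_\theta$ in one block sum to at least $(\lambda-1)/18\ge\lambda/36$. There are at least $m/(4r)$ blocks, so (3) yields

$$\sum_\theta EN_\theta\ge\frac{m\sigma^2\lambda}{72\,yg}\ge\frac{m\sigma^2}{C\varepsilon}\cdot\frac\lambda g .$$

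Put $R=\varepsilon/(kb)$. If $g=32b$, then $\lambda/g\ge kR/(16\varepsilon)$. Otherwise $g=\varepsilon/(k-1)\le2\varepsilon/k$ and $e^\lambda\ge\max(8,R/4)$, so that $e^{2\lambda}\ge1+R$. In both cases $\lambda/g\ge k\log(1+R)/(16\varepsilon)$. □

The case $d=1$, $\Gamma=\sigma^2I$ is the lower bound in Theorem 1. Note that the cost is incurred on a strictly increasing linear surface. The mere possibility of a tie is enough to force it.

If common random numbers make every replication monotone in $\theta$, then the sample mean is both monotone and unbiased. Theorem 2 shows that non-degenerate Gaussian correlation, however strong, cannot substitute for this pathwise property.

## 4 BIAS REDUCTION FOR TWO POINTS

In all the remaining proofs, we rescale so that $\sigma=1$. Under A2, one can generate an $N(\lambda\alpha(i)+\lambda'\alpha(j),v)$ rv at cost at most $6/v$ whenever $|\lambda|,|\lambda'|\le1$ and $0<v\le1$. It suffices to average $\lceil2/v\rceil$ outputs at each point and add independent normal noise.

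Consider two points whose values differ by $g\ge0$. We construct a non-negative estimator of $g$ whose bias is small and is *known exactly*. The latter property will allow many such estimators to be combined without their biases accumulating.

**Proposition 2** *Assume A2 with $\sigma=1$. Let $0<\eta\le w\le1$ and $L=2+\lceil2\log(w/\eta)\rceil$. There is a procedure returning $T\ge0$ such that, for every $g\ge0$, the expected cost is at most $CL/w^2$ and*

$$ET=g+\eta,\qquad ET^2\le C(g^2+w^2).$$

The proof uses a series of non-negative corrections, as in Nacu and Peres (2005). We sample one term of the series, as in Rhee and Glynn (2015).

**Proof** *Step 1: an estimator tuned to one scale.* For $\eta\le a\le w$, we construct $T_a\ge0$ with mean $g+\eta$, expected cost at most $CL/a^2$, and

$$ET_a^2\le\begin{cases}Cg^2,& g\ge a/2,\\ Ca^4/\eta^2,& 0\le g<a/2.\end{cases} \tag{4}$$

Write $P_v\phi(x)=E\phi(x+\sqrt vZ)$. Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Put $\phi(x)=x\chi(x/a)$. Then $|\phi'|\le C$, $|\phi''|\le C/a$, and

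$$0\le\phi(x)\le x_+,\qquad \phi(x)\ge x-\tfrac a4I(x<a/4).$$

Let $v=a^2/(512L)$ and $\zeta=\sqrt vZ$. Then $P(\zeta\ge a/16)\le e^{-L}$ and

$$E[\zeta;\ \zeta\ge a/16]=\sqrt{v/(2\pi)}\,e^{-L}\le\eta/8 .$$

For $x\ge a/16$, it follows that $P_v\phi(x)\le x+E(-\zeta-x)_+\le x+\eta/8$. For $x<a/16$, we have $\phi(x+\zeta)\le2\zeta I(\zeta\ge a/16)$. Hence $P_v\phi(x)\le x_++\eta/4$ for all $x$.

Define $f(x)=x+\eta$ for $x\ge0$ and $f(x)=\frac\eta2(1+e^{2x/\eta})$ for $x<0$. Put $\rho=f-P_v\phi$. Since $f(x)\ge x_++\eta/2$, we have $\rho\ge\eta/4$. Also $|\rho'|\le C$, and $\rho'$ is Lipschitz with constant $C/\eta$. We may thus choose $\gamma=\eta/C\le\eta$ so that $\rho\ge\gamma$ and $\rho'$ is Lipschitz with constant $1/\gamma$. For $g\ge0$,

$$\rho(g)\le\eta+\tfrac a4P(g+\zeta<a/4).$$

So $\rho(g)\le2a$ always, and $\rho(g)\le2\eta$ when $g\ge a/2$.

Set $v_j=\gamma^22^{-j}$ and

$$u_0=\rho-\gamma,\qquad u_j=\rho-P_{v_j}\rho+\gamma2^{-j}\quad(j\ge1).$$

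Taylor's theorem gives $|\rho-P_{v_j}\rho|\le\gamma2^{-j-1}$. Hence every $u_j$ is non-negative, and $u_j\le2\gamma2^{-j}$ for $j\ge1$. Because $P_{v_j}P_{v_j}=P_{v_{j-1}}$, the series $\sum_{j\ge0}P_{v_j}u_j$ telescopes to $\rho$.

Choose level $j\ge0$ with probability $p_j=(\eta/a)^23^{-j-1}$, and no level with the remaining probability. Generate independent $X\sim N(g,v)$ and $X'\sim N(g,v_j)$, and return

$$T_a=\phi(X)+u_j(X')/p_j .$$

If no level is chosen, $X'$ and the second term are omitted. Then $ET_a=P_v\phi(g)+\rho(g)=g+\eta$. The expected cost is at most $6/v+6\sum_jp_j/v_j\le CL/a^2$. Finally, since $\rho$ is Lipschitz and $\sum_j(3/4)^j<\infty$,

$$ET_a^2\le2(g^2+v)+C(a/\eta)^2\big(\rho(g)^2+\eta^2\big).$$

This proves (4).

*Step 2: choosing the scale.* Let $a_j=w2^{-j}$, and let $J$ be the largest index with $a_J\ge\eta$. Note that $J\le L$.

For $j<J$, test $j$ draws $N(g,a_j^2/8)$ rv's one at a time. It fails as soon as their running average is below $a_j$, and it passes if it survives $L$ draws. Test $J$ passes automatically, at no cost. The tests use independent data. The normal tail bound gives two facts for $j<J$:

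- If $g<a_j/2$, test $j$ survives $r$ draws with probability at most $e^{-r}$.
- If $g\ge2a_j$, test $j$ fails with probability at most $\sum_{r\ge1}e^{-4r}<1/8$.

Let $S$ be the index of the first test to pass. Let $G$ be independent of the tests, with $P(G\ge j)=4^{-j}$. Carry out only tests $0,\dots,\min(S,G)$. If $S\le G$, return $T=4^ST_{a_S}$, computed from fresh data. Otherwise return $T=0$. Then $ET=g+\eta$ and

$$ET^2=\sum_{j=0}^JP(S=j)\,4^j\,ET_{a_j}^2. \tag{5}$$

Let $j_0$ be the least $j\le J$ with $g\ge a_j/2$, and let $j_0=J+1$ if there is none. By (4), a term of (5) with $j<\min(j_0,J)$ is at most $Ce^{-L}w^2a_j^2/\eta^2\le Ca_j^2$. If $J<j_0$, the last term is at most $Cw^2$, because $a_J<2\eta$.

Since $g\ge2a_j$ for $j\ge j_0+2$,

$$P(S\ge j)\le8^{-(j-j_0-2)},\qquad j_0\le j\le J. \tag{6}$$

The terms of (5) with $j\ge j_0$, if any, therefore sum to at most $C4^{j_0}g^2$. This is at most $C(g^2+w^2)$, since $g<a_{j_0}$ when $j_0\ge1$.

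As for the cost, test $j$ is carried out with probability $4^{-j}P(S\ge j)$. Its expected cost is at most $C/a_j^2$ if $j<j_0$, and at most $CL/a_j^2$ otherwise. By (6), the tests cost at most $C(J+L)/w^2$ in expectation. The final call costs at most $\sum_jP(S=j)4^{-j}CL/a_j^2=CL/w^2$. □

## 5 BIAS REDUCTION FOR LARGE NUMBERS OF POINTS

Summing estimates of the successive increments becomes inefficient when there are many points. Here we use a different method, which needs only finite variance and works in every dimension.

**Theorem 3** *Assume A1 and $0<b\le\varepsilon\le\sigma$. There is a monotone $(\varepsilon,b)$-accurate procedure with expected cost at most $C_d\,m\sigma^2/(\varepsilon b)$. Under A2, this order is optimal whenever $k\ge\varepsilon/b$.*

Fix $H>0$, let $U$ be uniform on $[0,H)$, and define thresholds $t_\ell=U+\ell H$ for $\ell\in\mathbb Z$. If each $\alpha(\theta)$ were rounded to the midpoint of the two thresholds enclosing it, the result would be monotone and unbiased. This is dithered quantization; see Schuchman (1964). Only values close to a threshold need to be simulated accurately. Impagliazzo et al. (2022) use randomly shifted rounding to make estimates replicable, and Hopkins et al. (2024) exploit sequential sampling in that setting.

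For a sequence $\pi=(\pi_\ell)$, put

$$Q(\pi)=U+\frac H2+H\sum_{\ell\in\mathbb Z}\big(\pi_\ell-I(\ell\le0)\big).$$

We shall repeatedly use the identity, valid for $\psi\ge0$,

$$E\sum_\ell\psi(y-t_\ell)=\frac1H\int\psi(x)\,dx. \tag{7}$$

**Lemma 1** *Let $y\in\mathbb R$, and let $K$ be the distribution function of a mean zero rv $V$. Suppose that the rv's $\pi_\ell\in[0,1]$ satisfy*

$$E\big(|\pi_\ell-K(y-t_\ell)|\ \big|\ U\big)\le\beta(y-t_\ell)$$

*for an integrable function $\beta$. Then $|EQ(\pi)-y|\le\int\beta(x)\,dx$ and*

$$\big(E(Q(\pi)-y)^2\big)^{1/2}\le\frac H2+\Big(\int(2H+4|x|)\beta(x)\,dx\Big)^{1/2}.$$

**Proof** Applied to the sequence $I(t_\ell\le z)$, the map $Q$ gives the midpoint of the cell containing $z$. This midpoint has mean $z$ and lies within $H/2$ of $z$. Put $z=y-V$ and average over $V$, holding $U$ fixed. It follows that $Q^*=Q((K(y-t_\ell))_\ell)$ has mean $y$ and lies within $H/2$ of $y$.

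With $\delta_\ell=|\pi_\ell-K(y-t_\ell)|\le1$, we have $|Q(\pi)-Q^*|\le H\sum_\ell\delta_\ell$. At most $1+2|x|/H$ thresholds lie within $|x|$ of $y$, so

$$\Big(\sum_\ell\delta_\ell\Big)^2\le2\sum_\ell\delta_\ell\big(1+2|y-t_\ell|/H\big).$$

Both assertions now follow from (7). □

The next lemma locates the function values among the thresholds. It uses medians of means (Nemirovsky and Yudin 1983) and a median version of the block max-min estimator; see Deng and Zhang (2020).

**Lemma 2** *Assume A1 with $\sigma=1$. Let $0<h\le H\le1$, and let $\Lambda\ge1$ be an integer. At expected cost at most $C_d\Lambda m/(hH)$, one can compute a non-decreasing function $\kappa:\Theta\to\mathbb Z$ such that, for all $\theta$ and $\ell$,*

$$P\big(I(\kappa(\theta)\ge\ell)\ne I(\alpha(\theta)\ge t_\ell)\ \big|\ U\big)\le\Big(\frac h{|\alpha(\theta)-t_\ell|}\Big)^\Lambda .$$

**Proof** Let $h_j=2^{j-d-1}h$ and $r_j=\Lambda(2j+1)$ for $0\le j\le J$, where $J$ is the largest index with $h_J\le H$. Fix $\theta$. Let $M_j$ be the median of $2r_j-1$ independent averages, each of $\lceil16/h_j^2\rceil$ outputs at $\theta$. Chebyshev's inequality and a union bound give

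$$P(|M_j-\alpha(\theta)|\ge x)\le\big(h_j/(2x)\big)^{2r_j}. \tag{8}$$

Compute $M_J,M_{J-1},\dots$ in turn. Stop at the first $j$ for which $M_j$ is at least $h_j$ from every threshold, or else at $j=0$. Let $Y(\theta)$ be the largest $\ell$ with $t_\ell\le M_j$.

Stage $j<J$ is reached only if $M_{j+1}$ is within $h_{j+1}$ of a threshold. Since $M_{j+1}$ is independent of $U$, this has probability at most $4h_j/H$. The same bound holds trivially for $j=J$. The expected cost at $\theta$ is therefore at most

$$\sum_j\frac{4h_j}H\cdot\frac{C\Lambda(j+1)}{h_j^2}\le\frac{C_d\Lambda}{hH}.$$

Now condition on $U$, and let $\Delta=|\alpha(\theta)-t_\ell|$. We may assume $\Delta>h$. Call $\theta$ *wrong* if $I(Y(\theta)\ge\ell)\ne I(\alpha(\theta)\ge t_\ell)$. A wrong decision at stage $j$ requires $|M_j-\alpha(\theta)|\ge\max(\Delta,h_j)$. By (8), $\theta$ is wrong with probability at most

$$\sum_j4^{-r_j}(h_j/\Delta)^{2\Lambda}\le q,\qquad\text{where } q=(h_0/\Delta)^{2\Lambda}.$$

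Do this independently at every point. Using lower medians, set

$$\kappa(\theta)=\max_{u\preccurlyeq\theta}\ \min_{v\succcurlyeq\theta}\ \operatorname{med}\{Y(z):u\preccurlyeq z\preccurlyeq v\}.$$

As $\theta$ increases, the maximum ranges over a larger set and the minimum over a smaller one. So $\kappa$ is non-decreasing.

If $\alpha(\theta)<t_\ell$ but $\kappa(\theta)\ge\ell$, then at least half the points are wrong in some box with upper corner $\theta$. If $\alpha(\theta)\ge t_\ell$ but $\kappa(\theta)<\ell$, the same holds for some box with lower corner $\theta$. In either case, monotonicity puts all values of $\alpha$ in such a box at distance at least $\Delta$ from $t_\ell$. Its points are thus wrong independently, each with probability at most $q$.

There are at most $n^{d-1}\le2^{(d-1)n}$ such boxes with $n$ points. The error probability is therefore at most $\sum_{n\ge1}(2^d\sqrt q)^n$. Since $2^d\sqrt q\le\frac12(h/\Delta)^\Lambda$, this sum is at most $(h/\Delta)^\Lambda$. □

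**Proof of Theorem 3** Apply Lemma 2 with $H=\varepsilon$, $h=b/32$, and $\Lambda=4$. Return

$$\hat\alpha(\theta)=U+H\big(\kappa(\theta)+\tfrac12\big).$$

This procedure is monotone and has the stated cost. Lemma 1 applies with $V=0$, $\pi_\ell=I(\kappa(\theta)\ge\ell)$, and $\beta(x)=\min\{1,(h/|x|)^4\}$. The bias is at most $8h/3\le b$. The root mean square error is at most $H/2+(16hH/3+8h^2)^{1/2}\le\varepsilon$.

Optimality follows from Theorem 2, because $\log(1+x)\ge x/2$ for $0\le x\le2$. □

## 6 BIAS REDUCTION FOR ANY NUMBER OF POINTS

It remains to prove the upper bound in Theorem 1. Assume A2, $d=1$, and $\sigma=1$, and put $R=\varepsilon/(mb)$. Theorem 3 covers the case $R\le2$, so suppose that $R>2$. Set

$$H=\varepsilon,\qquad w=\varepsilon/m,\qquad\Lambda=4+\lceil\log_2R\rceil,\qquad\tau^2=w^2/(2\Lambda).$$

We keep the random thresholds, but replace the step at each one by a ramp of width about $w$. Let $K$ be the distribution function of $\tau Z$ plus an independent rv uniform on $[-w,w]$. Then $K(-x)=1-K(x)$ and

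$$K'(x)=\frac{P(|x+\tau Z|\le w)}{2w}\le\frac1{2w}. \tag{9}$$

The expected number of points on all the ramps together is bounded, so we can afford to treat these points by Proposition 2. The difficulty is that an error in the height of one ramp shifts every point to its right. Each estimated ramp must therefore have expected height exactly one.

**Lemma 3** *Let $t\in\mathbb R$, write $x_i=\alpha(i)-t$, and let $W=\{p,\dots,q\}$ consist of $M\ge1$ points. At expected cost at most $CM\Lambda/w^2$, one can compute a non-decreasing function $F:\{1,\dots,m\}\to[0,\infty)$ such that:*

*(a) $F(i)=0$ for $i<p$, and $EF(i)=1$ for $i>q$;*

*(b) $EF(i)\in[0,1]$ and $|EF(i)-K(x_i)|\le1/R$ for $i\in W$;*

*(c) $\operatorname{var}F(i)\le C\sum_{j\in W}(1+|x_j|/w)$ for every $i$.*

**Proof** Suppose first that $M\ge R^2$. With probability $1-R^{-2}$, return $F=0$. Otherwise, generate independent $N(x_i,w^2/R^2)$ rv's for $i\in W$, and let $\hat x$ be their isotonic regression. Let $F$ equal $0$ to the left of $W$, $R^2K(\hat x_i)$ on $W$, and $R^2$ to the right of $W$.

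Property (a) is immediate, and (b) follows from (1) and (9). Also $EF(i)^2\le R^2\le M$, which gives (c). The expected cost is at most $CM/w^2$.

Now suppose that $M<R^2$, and put $\eta=w/R^3$. We generate independent non-negative increments $\xi_{p-1},\dots,\xi_q$. The first and last are indicators with means $K(x_p)$ and $1-K(x_q)$. Each is read off from the sign of an $N(x_p,\tau^2)$ or $N(x_q,\tau^2)$ rv plus an independent uniform rv on $[-w,w]$.

For $p\le j<q$, let $g_j=x_{j+1}-x_j$. Draw $\lambda_j$ uniformly from $[0,1]$, and let $G_j$ indicate that an $N(x_j+\lambda_jg_j,\tau^2)$ rv falls in $[-w,w]$. By (9),

$$g_j\,EG_j=2w\big(K(x_{j+1})-K(x_j)\big)\le2w .$$

Independently, let $T_j$ be the estimator of $g_j+\eta$ from Proposition 2, and put

$$\xi_j=\frac{G_jT_j+(1-G_j)\eta}{2w}.$$

Then

$$E\xi_j=K(x_{j+1})-K(x_j)+\frac\eta{2w},\qquad E\xi_j^2\le C\Big(1+\frac{g_j}w\Big).$$

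The means of all the increments sum to $1+\delta$, where $\delta=(M-1)\eta/(2w)\le1/R$ is known. Return

$$F(i)=\frac1{1+\delta}\sum_{j=p-1}^{\min(i-1,\,q)}\xi_j .$$

This gives (a). For $i\in W$, we have $EF(i)=(K(x_i)+\delta')/(1+\delta)$ with $0\le\delta'\le\delta$, which gives (b). By independence, $\operatorname{var}F(i)\le C(M+(x_q-x_p)/w)$, which gives (c). Since $\log(w/\eta)\le C\Lambda$, each increment has expected cost at most $C\Lambda/w^2$. □

**Proof of the upper bound in Theorem 1** Apply Lemma 2 twice, with $h=w/2$ and the same $U$. The first application, to the outputs minus $3w$, yields $\kappa^-$. The second, to the outputs plus $3w$, yields $\kappa^+$.

For each $\ell$, call point $i$ *high* if $\kappa^-(i)\ge\ell$. Call it *low* if it is not high and $\kappa^+(i)<\ell$. The low points form an initial segment and the high points a final segment. Let $W_\ell$ be the interval between them.

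If $W_\ell$ is empty, let $F_\ell$ be the indicator of the high points. Otherwise, obtain $F_\ell$ from Lemma 3 with $t=t_\ell$ and $W=W_\ell$, using fresh data for each $\ell$. Return

$$\hat\alpha(i)=Q\big((F_\ell(i))_\ell\big).$$

Only finitely many terms of this sum are non-zero. Each $F_\ell$ is non-decreasing, so the procedure is monotone.

We first study the conditional mean given $\mathcal G=\sigma(U,\kappa^-,\kappa^+)$. Define

$$\psi(x)=\begin{cases}R^{-1}\big(\frac w{3w-x}\big)^4,&x\le2w,\\ 1,&x>2w,\end{cases}\qquad \omega(x)=\begin{cases}1,&|x|\le4w,\\ \big(\frac w{|x|-3w}\big)^4,&|x|>4w.\end{cases}$$

Fix $i$, condition on $U$, and write $x=\alpha(i)-t_\ell$. Because $\Lambda\ge4$ and $2^{-\Lambda}\le1/R$, Lemma 2 shows that $i$ is high with probability at most $\psi(x)$. Likewise, it is low with probability at most $\psi(-x)$, and it lies in $W_\ell$ with probability at most $\omega(x)$.

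The rv $\pi_\ell=E(F_\ell(i)\mid\mathcal G)$ equals $1$ if $i$ is high and $0$ if $i$ is low. Otherwise, it lies in $[0,1]$ and within $1/R$ of $K(x)$. Hence Lemma 1 applies with

$$\beta(x)=\psi(x)\big(1-K(x)\big)+\psi(-x)K(x)+\omega(x)/R .$$

For $x>2w$, the normal tail bound gives

$$1-K(x)\le e^{-\Lambda(x-w)^2/w^2}\le R^{-1}e^{-(x-2w)/w}.$$

Using the symmetry of $K$, we obtain

$$\int\Big(1+\frac{|x|}w\Big)\omega(x)\,dx\le Cw,\qquad \int\Big(1+\frac{|x|}w\Big)\beta(x)\,dx\le\frac{Cw}R=Cb. \tag{10}$$

Since $w\le H$, Lemma 1 shows that $E(\hat\alpha(i)\mid\mathcal G)=Q(\pi)$ has bias at most $Cb$ and mean square error at most $C\varepsilon^2$.

Next, (7) and (10) imply

$$E\sum_\ell\sum_{j\in W_\ell}\Big(1+\frac{|\alpha(j)-t_\ell|}w\Big)\le\frac{Cmw}H=C. \tag{11}$$

The $F_\ell$ are independent given $\mathcal G$. Lemma 3(c) and (11) therefore give $E\operatorname{var}(\hat\alpha(i)\mid\mathcal G)\le CH^2$. Thus the procedure is $(C\varepsilon,Cb)$-accurate.

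By (11), $E\sum_\ell|W_\ell|\le C$. The expected cost is consequently at most

$$\frac{C\Lambda m}{wH}+\frac{C\Lambda}{w^2}\le\frac{Cm^2}{\varepsilon^2}\log(1+R).$$

Finally, run the procedure with $(\varepsilon/C,b/C)$ in place of $(\varepsilon,b)$. This leaves $R$ unchanged and multiplies the cost bound by a constant. □

We have not optimized the constants, and the construction of this section is meant to establish the optimal order rather than to be run as it stands. For $d\ge2$ and $\varepsilon/b$ much larger than $k$, Theorems 2 and 3 do not match, and the optimal order remains to be determined.
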